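# Exact Rates for Dirichlet Random Weighting of Posterior Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou (2012) approximated a posterior distribution with error $o(n^{-1/2})$ by applying an increasing cubic to a Dirichlet$(4,\dots,4)$ average of likelihood scores. We study the least Kolmogorov error when the scores are replaced by arbitrary functions of the data. For smooth one-parameter models and priors, and a convergent cubic coefficient, it is governed by the Hankel determinants of a sequence whose free cumulants come from the Kullback–Leibler divergence. If the first nonpositive determinant is negative, the least error is asymptotic to $Cn^{-m}$, with an explicit integer $m$ and constant $C$. If all the determinants are positive, it is smaller than every power of $1/n$. With Zhou's weights and cubic, every $m\ge1$ occurs. For a mixing proportion $m=1$, and the original scores are already rate optimal. A sufficiently large cubic coefficient gives any prescribed order. For a Bernoulli parameter $\theta$ and Zhou's weights, a single coefficient gives all orders if and only if $\theta(1-\theta)<4/21$.

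**Keywords** posterior distribution; random weighting method; lower bound; free cumulants; moment problem.

**Mathematics Subject Classification (2020)** Primary 62E20; Secondary 62F15, 46L54.

## 1 Introduction

Posterior distributions are rarely available in closed form, and random weighting is a way to simulate them approximately without running a Markov chain. Its accuracy is usually studied for one construction at a time. Such an analysis does not show whether the remaining error is due to that construction or to the weights themselves.

Let $X_1,\dots,X_n$ be an i.i.d. sample from a density $f(x,\theta)$, where $\theta$ lies in an open interval and has prior density $\nu$. Let $\hat\theta_n$ be the maximum likelihood estimator. Let $(V_1,\dots,V_n)$ be independent of the sample, with the Dirichlet distribution $D(k,\dots,k)$ for a fixed $k>0$. We approximate the posterior by the conditional law of
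$$
\theta^\star=\hat\theta_n+g_q\Big(\sum_{j=1}^n x_jV_j\Big),\qquad g_q(t)=t-qt^2+\tfrac13q^2t^3. \tag{1.1}
$$
The cubic is increasing, since $g_q'(t)=(1-qt)^2$; compare Hall (1992). We call $x_1,\dots,x_n$ the *scores*. For $k=1$ and $q=0$, (1.1) is the Bayesian bootstrap of Rubin (1981) applied to pseudo-observations. Zhou (2012) took $k=4$, affine functions of the likelihood scores, and a coefficient $q$ that corrects the skewness. The resulting error is $o(n^{-1/2})$ almost surely.

Second-order properties of related schemes were studied by Weng (1989), Newton and Raftery (1994) and Pompe (2021). For expansions of the posterior, see Johnson (1970) and Kolassa and Kuffner (2020). Exact laws of Dirichlet means are treated by Cifarelli and Regazzini (1990) and Lijoi and Prünster (2009), and the inverse problem by Gaffi et al. (2025). Their connection with free cumulants is known from work on rank-one spherical integrals; see Guionnet and Maïda (2005), Mergny and Potters (2022) and Benaych-Georges et al. (2022). We know of no earlier lower bound for posterior approximation that holds for all choices of scores.

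In this paper we minimize the error of (1.1) over all scores, which may be chosen with full knowledge of the posterior. Although there are $n$ free parameters, the error can have a polynomial lower bound. Matching the posterior cumulants prescribes the empirical moments of the scores, and the prescribed numbers need not be the moments of any distribution. Apart from boundary cases, the first failure determines both the optimal rate and its constant. We use this to identify models in which Zhou's scores cannot be improved in rate, and to study what is gained by changing the cubic.

Section 2 contains the conditions and the results, and Section 3 discusses their scope. The proofs are in the Appendix.

## 2 Conditions and the Main Results

Fix the true value $\theta_0$, and put $\ell_n(\theta)=n^{-1}\sum_j\log f(X_j,\theta)$. We assume the following, for some neighborhood $U$ of $\theta_0$.

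B1. The function $\log f(x,\cdot)$ is infinitely differentiable on $U$, and $E\sup_{\theta\in U}|\partial_\theta^r\log f(X_1,\theta)|<\infty$ for every $r\ge1$.

B2. $I=-E\,\partial_\theta^2\log f(X_1,\theta_0)>0$.

B3. The prior density $\nu$ is positive and infinitely differentiable on $U$.

B4. Almost surely, for all $\delta,A>0$, the posterior probability of $|\theta-\theta_0|>\delta$ is $O(n^{-A})$.

We require more derivatives than Zhou does because errors of every order are considered. We take $\hat\theta_n$ to be the maximizer of $\ell_n$ near $\theta_0$. In the examples below the likelihood is unimodal, and the conditions hold for every proper prior satisfying B3.

Write $P^\star$ for probability over the weights, given the sample. The least error of (1.1) is
$$
\mathcal E_n(q)=\inf_{x\in\mathbb R^n}\ \sup_y\big|P^\star\{\theta^\star\le y\}-P\{\theta\le y\mid X_1,\dots,X_n\}\big| .
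$$

Define
$$
K(t)=E\log\frac{f(X_1,\theta_0)}{f(X_1,\theta_0+t)},\qquad \sigma=\sqrt{k/I},\qquad J(t)=\frac1kK\big(g_q(\sigma t)\big). \tag{2.1}
$$
Then $J'(0)=0$ and $J''(0)=1$. Let $R$ be the local inverse of $J'$. Write its Taylor series as $\sum_{r\ge1}\rho_rz^{r-1}$, so that $\rho_1=0$ and $\rho_2=1$. Put
$$
\mu_r=\frac1{r+1}[z^r]\big(1+zR(z)\big)^{r+1},\qquad M_m=(\mu_{i+j})_{0\le i,j\le m},\qquad D_m=\det M_m, \tag{2.2}
$$
where $[z^r]$ extracts a Taylor coefficient. Thus $(\mu_r)$ is the formal moment sequence with free cumulants $(\rho_r)$, and $D_0=D_1=1$.

Finally, let $\Phi$ and $\phi$ be the standard normal c.d.f. and density, and set
$$
\tau_m=\min\Big\{\sup_y\phi(y)|p(y)|:\ p\text{ is a monic polynomial of degree }2m+1\Big\}>0 .
$$

**Theorem 2.1** *Assume B1 to B4. For almost every sample sequence, the following hold for every integer $m\ge1$ and every sequence $q_n\to q\in\mathbb R$, which may depend on the data.*

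*(i) If $M_{m+1}$ is not positive semidefinite, then $\liminf_n n^m\mathcal E_n(q_n)>0$.*

*(ii) If $D_1,\dots,D_m>0$, then*
$$
\lim_{n\to\infty}n^m\mathcal E_n(q_n)=\frac{\tau_m}{(2m+2)k^m}\cdot\frac{\max(-D_{m+1},0)}{D_m}. \tag{2.3}
$$

*In particular, if every $D_m$ is positive, then $\mathcal E_n(q_n)=O(n^{-A})$ for every $A$.*

No bound or moment condition is imposed on the scores. For a given $q$, the limit (2.3) does not depend on the prior.

As an illustration, take Poisson observations with mean $\theta^2$, $\theta>0$, and let $k=4$ and $q=0$. Then $R(z)=z+\sqrt{\theta_0^2+z^2}-\theta_0$. With $s=1/(4\theta_0^2)$, formula (2.2) gives
$$
D_2=1-s,\qquad D_3=1-3s+2s^2-s^3 .
$$
The least error therefore has exact order $n^{-1}$ when the mean is below $1/4$. When the mean is $1/2$, it is asymptotic to $\tau_2/(384n^2)$.

We next recall Zhou's construction. Let $\alpha_j=\partial_\theta\log f(X_j,\hat\theta_n)$ and $b_n=\{-\ell_n''(\hat\theta_n)\}^{1/2}$. Put
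$$
\lambda_n=\frac{\ell_n'''(\hat\theta_n)}{b_n^3},\qquad \hat\gamma_n=\frac{\sqrt n\sum_j\alpha_j^3}{(\sum_j\alpha_j^2)^{3/2}},\qquad \bar H_n^2=\frac{\sum_j\alpha_j^2}{n(4n+1)},
$$
$$
\beta_n=-\frac{\lambda_n}3-\frac{\hat\gamma_n}6-\frac{\nu'(\hat\theta_n)}{b_n\nu(\hat\theta_n)},\qquad \beta_n'=\frac{\hat\gamma_n-\lambda_n}6 .
$$
Equations (2.10)–(2.12) of Zhou (2012) amount to (1.1) with
$$
k=4,\qquad q_n=b_n\beta_n',\qquad x_j=\frac{\alpha_j/\bar H_n-\beta_n/\sqrt n}{b_n\sqrt n}. \tag{2.4}
$$

**Theorem 2.2** *Take $k$ and $q_n$ as in (2.4), and a proper prior satisfying B3. The following hold almost surely.*

*(i) Let $f(x,\theta)=(1-\theta)f_0(x)+\theta f_1(x)$, where $f_0,f_1$ are densities of distinct known laws and $0<\theta_0<1$. Let $\gamma_3,\gamma_4$ be the third and fourth standardized moments of the likelihood score at $\theta_0$. Then*
$$
\lim_{n\to\infty}n\,\mathcal E_n(q_n)=\frac{\tau_1}{16}\Big(4\gamma_4-1-\frac{89}{27}\gamma_3^2\Big)\ge\frac{3\tau_1}{16}.
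$$
*The scores in (2.4) have error $O(n^{-1})$, and hence attain the optimal rate.*

*(ii) Let $m\ge1$, and let the model be $N(\theta+\theta^{2m+1},1)$. For every $\theta_0$ in a neighborhood of $0$, the sequence $n^m\mathcal E_n(q_n)$ has a finite positive limit. At $\theta_0=0$ the limit is $\tau_m\{1-4^{-m}/(2m+2)\}$.*

The barrier at any given order can be removed by changing the cubic together with the scores.

**Theorem 2.3** *Assume B1 to B4. For every $k>0$ and $m\ge1$ there is a constant $q_0$, depending also on the model and $\theta_0$, such that almost surely $\mathcal E_n(q)=o(n^{-m})$ for every fixed $q$ with $|q|\ge q_0$.*

Whether one cubic removes all the barriers at once depends on the parameter, even for coin tossing.

**Theorem 2.4** *Let the observations be Bernoulli with success probability $\theta_0\in(0,1)$. Let the prior be proper and satisfy B3, and let $k>3$. Put $v_k=k/(9k-15)$, so that $v_4=4/21$.*

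*(i) If $\theta_0(1-\theta_0)<v_k$, there is a constant $q$ such that almost surely $\mathcal E_n(q)=O(n^{-A})$ for every $A$.*

*(ii) If $\theta_0(1-\theta_0)\ge v_k$, then for every $Q<\infty$ there is an integer $m$ such that almost surely*
$$
\liminf_{n\to\infty}\ n^m\inf_{|q|\le Q}\mathcal E_n(q)>0 .
$$

## 3 Concluding remarks

Zhou's cubic was introduced to correct skewness. Once the scores are free, they can match the skewness by themselves. The role of the cubic is then to make the prescribed moments of the scores attainable, and Theorem 2.3 shows that it can do so to any fixed order.

The upper bounds in Theorem 2.1 use scores computed from posterior cumulants. They show that the lower bounds are sharp, and we make no claim of computational advantage for them. Two cases are not settled. If the first nonpositive determinant is $D_{m+1}=0$, we obtain $o(n^{-m})$ but not the exact rate. Also, our lower bounds do not cover unbounded sequences $q_n$, or a Dirichlet parameter $k$ that varies with $n$.

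## Appendix: Proofs of Theorems

Put $N=kn$. By B1 and the uniform strong law, almost surely every derivative of $\ell_n$ converges uniformly near $\theta_0$, and $\hat\theta_n\to\theta_0$. We fix a sample sequence with these properties for which B4 holds. Probabilities and cumulants of posterior variables and weighted means are conditional on it.

Write $\kappa_r$ for the $r$th cumulant and $\mathrm{He}_r$ for the monic Hermite polynomials, and put
$$
\rho_r(Y)=\frac{N^{r/2-1}\kappa_r(Y)}{(r-1)!}.
$$

Call a sequence $Y_n$ *expandable* if each of its moments is bounded in $n$ and, for every $A$, there are polynomials $p_n$ of bounded degree such that
$$
\sup_y|F_{Y_n}(y)-\Phi(y)-\phi(y)p_n(y)|=O(n^{-A}).
$$
The coefficients of $p_n$ are then bounded. By Taylor's formula, expandability is preserved by a shift of size $O(n^{-1/2})$ and a scale factor $1+O(n^{-1/2})$.

We shall use the following fact.

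**(M)** Suppose two sequences of signed measures of mass one have bounded absolute moments of every order, and their distribution functions differ uniformly by $O(n^{-A})$. Then their $r$th moments differ by $O(n^{-A+1/10})$, for each $r$.

To prove it, integrate by parts, split the integral at $|y|=n^{1/(10r)}$, and bound the outer part by a sufficiently high moment.

**Lemma A.1** *Let $T_n$ and $Y_n$ be expandable, with $\kappa_r(Y_n)-\mathbf 1_{\{r=2\}}=O(n^{-1/2})$ for every $r$. Suppose $d_{r,n}=\kappa_r(T_n)-\kappa_r(Y_n)$ is $O(n^{-m+1/10})$ for $r\le2m+2$ and $o(n^{-m})$ for each $r>2m+2$. Then, uniformly on $\mathbb R$,*
$$
F_{T_n}-F_{Y_n}=-\phi\sum_{r=1}^{2m+2}\frac{d_{r,n}}{r!}\mathrm{He}_{r-1}+o(n^{-m}). \tag{A.1}
$$

*Proof.* By expandability, the left side equals $-\phi\sum_{r=1}^sc_{r,n}\mathrm{He}_{r-1}/r!+O(n^{-m-1})$ for some fixed $s\ge2m+2$. Orthogonality and (M) give
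$$
c_{r,n}=E\,\mathrm{He}_r(T_n)-E\,\mathrm{He}_r(Y_n)+o(n^{-m}).
$$
These differences of Hermite moments have the formal exponential generating function
$$
\exp\Big\{\sum_r\kappa_r(Y_n)\frac{z^r}{r!}-\frac{z^2}2\Big\}\Big(\exp\Big\{\sum_rd_{r,n}\frac{z^r}{r!}\Big\}-1\Big).
$$
Every term of its $r$th coefficient other than $d_{r,n}$ is $O(n^{-m+1/10-1/2})$. Hence $c_{r,n}=d_{r,n}+o(n^{-m})$. ∎

Let $\sigma_n=\sqrt k/b_n$, and define a new coordinate $t$ by $\theta=\theta_n(t)=\hat\theta_n+g_{q_n}(\sigma_nt)$. The next lemma is a form of Laplace's method.

**Lemma A.2** *There is an expandable sequence $Y_n$ whose law is within $O(n^{-A})$ in total variation of the posterior law of $\sqrt N\,t$, for every $A$. It satisfies*
$$
\kappa_1(Y_n)=O(n^{-1/2}),\qquad\kappa_2(Y_n)=1+O(n^{-1}),\qquad\rho_r(Y_n)\to\rho_r\quad(r\ge1).
$$

*Proof.* Put $J_n(t)=\{\ell_n(\hat\theta_n)-\ell_n(\theta_n(t))\}/k$. Then $J_n(0)=J_n'(0)=0$ and $J_n''(0)=1$. On a small interval $[-\delta,\delta]$, we have $J_n\to J$ with all derivatives, and $J_n''\ge1/2$ for large $n$.

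Multiply the posterior density of $t$ by a smooth cutoff that is supported in $(-\delta,\delta)$ and equals one near $0$, and renormalize. By B4 this changes the law by $O(n^{-A})$. The new density is proportional to $e^{-NJ_n}a_n$, where each derivative of $a_n$ is bounded uniformly in $n$, and $a_n(0)\to\sigma\nu(\theta_0)>0$. Let $Y_n=\sqrt N\,t$ under this law.

Let $R_n=(J_n')^{-1}$. For small $z$, the substitution $t=R_n(z)+y/\sqrt N$ gives
$$
\int e^{N(zt-J_n(t))}a_n(t)\,dt=N^{-1/2}\exp\Big\{N\int_0^zR_n\Big\}B_n(z),
$$
where
$$
B_n(z)=\int\exp\Big\{-y^2\int_0^1(1-s)J_n''\Big(R_n(z)+\frac{sy}{\sqrt N}\Big)ds\Big\}\,a_n\Big(R_n(z)+\frac y{\sqrt N}\Big)dy .
$$
Each $z$-derivative of this integrand is bounded by a fixed polynomial in $|y|$ times $e^{-y^2/4}$, and $B_n(0)$ has a positive limit. Taking logarithms and differentiating at $0$ gives
$$
\rho_r(Y_n)=R_n^{(r-1)}(0)/(r-1)!+O(N^{-1}).
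$$
This proves the assertions about cumulants.

The density of $Y_n$ is proportional to the integrand of $B_n(0)$. Expand it by Taylor's formula on $|y|\le\log n$, and use the bound $Ce^{-y^2/4}$ elsewhere. This proves expandability. ∎

Now write the scores as $x_j=\sigma_nu_j$, and set
$$
T_n=\sqrt N\sum_ju_jV_j,\qquad \bar u_r=\frac1n\sum_ju_j^r .
$$
Kolmogorov distance is invariant under increasing bijections. Hence, uniformly in the scores and for every $A$, the error of (1.1) equals
$$
\|F_{T_n}-F_{Y_n}\|_\infty+O(n^{-A}). \tag{A.2}
$$

The relation in the next lemma is known in terms of $\gamma$-cumulants (Benaych-Georges et al., 2022). We give a direct proof. We use the representation $V_j=Z_j/\sum_iZ_i$, where the $Z_j$ are independent Gamma$(k,1)$ variables and $\sum_iZ_i$ is independent of $(V_j)$.

**Lemma A.3** *We have $\bar u_r=P_{r,N}(\rho_1(T_n),\dots,\rho_r(T_n))$ for polynomials $P_{r,N}$ with the following properties.*

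- *$P_{r,N}$ is homogeneous of degree $r$ when its $i$th argument is given degree $i$.*
- *The coefficient of its last argument is $\prod_{i<r}(1+i/N)$.*
- *Its coefficients are polynomials in $1/N$, and at $1/N=0$ it is the polynomial that defines $\mu_r$ in (2.2).*

*Proof.* Put $S=\sum_ju_jV_j$ and $F=e^{NzS}$. Integration by parts gives $E(Z_j-k)F=E\,Z_j\,\partial F/\partial Z_j$, that is,
$$
N\,EV_jF-k\,EF=Nz\,EV_j(u_j-S)F .
$$
Let $h_p(z)=E[\sum_ju_j^pV_jF]/EF$. Then $h_0=1$, $h_p(0)=\bar u_p$ and $h_1(z)=\sum_r\rho_r(T_n)z^{r-1}$. Multiplying the last display by $u_j^p$ and summing over $j$ yields
$$
h_{p+1}=h_1h_p+\frac{h_p-h_p(0)}z+\frac{h_p'}N .
$$
Induction gives all the assertions except the value at $1/N=0$.

For that value, drop the last term of the recursion and put $\Psi(w,z)=\sum_ph_p(z)w^p$. As formal series,
$$
\Psi=1+wh_1\Psi+w\{\Psi-\Psi(w,0)\}/z .
$$
Substituting $z=w\Psi(w,0)$ gives
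$$
z=w\{1+zh_1(z)\}. \tag{A.3}
$$
Lagrange inversion now gives (2.2). ∎

The system in Lemma A.3 is triangular. Its inverse is also homogeneous, with bounded coefficients. Hölder's inequality therefore gives
$$
|\kappa_r(T_n)|\le C_r\,n^{1-r/2}\cdot\frac1n\sum_j|u_j|^r. \tag{A.4}
$$
The first two cumulants are
$$
ET_n=\sqrt N\,\bar u_1,\qquad \operatorname{Var}T_n=\frac N{N+1}(\bar u_2-\bar u_1^2).
$$
If $\bar u_1=0$ and $\bar u_2=1$, then $\max_j|u_j|\le\sqrt n$, so (A.4) bounds every cumulant. Thus each standardized moment of $T_n$ is bounded uniformly over $n$ and all nonconstant scores.

**Lemma A.4** *If $ET_n=O(n^{-1/2})$, $\operatorname{Var}T_n=1+O(n^{-1/2})$ and $\max_j|u_j|=O(n^{1/3})$, then $T_n$ is expandable.*

*Proof.* After a permitted shift and change of scale, we may assume $\bar u_1=0$ and $\bar u_2=1$. The moments are then bounded, as just noted.

For $|y|\le\log n$, put $c_j=(u_j-y/\sqrt N)/\sqrt N$. As in Zhou (2012),
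$$
\{T_n\le y\}=\Big\{\sum_jc_j(Z_j-k)\le y\Big\}.
$$
We have $\max_j|c_j|\le\delta_n=Cn^{-1/6}$. The sums $s_r=k\sum_jc_j^r$ are polynomials in $y$ with bounded coefficients. They satisfy $s_2=1+y^2/N$ and $|s_r|\le2\delta_n^{r-2}$ for $r\ge2$.

The characteristic function of $\sum_jc_j(Z_j-k)$ is $\chi(t)=\exp\{\sum_{r\ge2}s_r(it)^r/r\}$ for $|t|<1/\delta_n$. Hence, for $|t|\le\log n$,
$$
\chi(t)=e^{-t^2/2}\{1+t^2\pi_n(it,y)\}+O(t^2n^{-A-1}),
$$
where $\pi_n$ is a real polynomial with bounded degree and coefficients. For every $t$, concavity of the logarithm gives
$$
|\chi(t)|=\prod_j(1+c_j^2t^2)^{-k/2}\le(1+t^2/L)^{-L/2},\qquad L=\log^2n\le\delta_n^{-2}.
$$
The integral of this bound over $|t|>\log n$ is smaller than every power of $1/n$.

By Fourier inversion, the c.d.f. of the sum at $w$ is $\Phi(w)+\phi(w)p_n(w,y)+O(n^{-A})$, uniformly in $w$ and $|y|\le\log n$. Here $p_n$ is a polynomial with bounded degree and coefficients. Take $w=y$. Monotonicity of $F_{T_n}$ extends the resulting expansion to $|y|>\log n$. ∎

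The last lemma is an equal-weight quadrature result of the kind proved by Seymour and Zaslavsky (1984).

**Lemma A.5** *Suppose $(1,v_1,\dots,v_{2s})$ has a positive definite Hankel matrix, and $v_{r,n}\to v_r$ for $1\le r\le2s$. For all large $n$ there are $u_1,\dots,u_n$, bounded uniformly in $n$, such that $\bar u_r=v_{r,n}$ for $1\le r\le2s$.*

*Proof.* Subtract the moments of small point masses at $2s$ distinct points. The Hankel matrix stays positive definite, so by Gaussian quadrature the remainder is represented by a finitely supported positive measure. Thus $v_r=\sum_iw_iz_i^r$, with positive weights summing to one and at least $2s$ distinct nodes.

The Jacobian of these $2s$ moments with respect to $2s$ of the nodes is $(rw_iz_i^{r-1})$, which is nonsingular by Vandermonde's formula. Replace the weights by multiples of $1/n$ that sum to one and converge to the $w_i$. The implicit function theorem gives nearby nodes with moments exactly $v_{r,n}$. Repeat each node according to its weight. ∎

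**Proof of Theorem 2.1.** *Lower bounds.* We may assume that $\liminf_n n^m\mathcal E_n(q_n)$ is finite. Pass to a subsequence attaining it, and choose scores within $n^{-m-1}$ of the infimum. By (A.2),
$$
\|F_{T_n}-F_{Y_n}\|_\infty=O(n^{-m}).
$$

In particular $T_n$ converges in law to $N(0,1)$. Its standardized version has bounded moments, so every limit law of that version is nondegenerate. By convergence of types, the mean and variance of $T_n$ are bounded. Hence every moment of $T_n$ is bounded, and (M) gives $d_{r,n}=O(n^{-m+1/10})$ for every $r$.

Now
$$
\rho_r(T_n)-\rho_r(Y_n)=N^{r/2-1}d_{r,n}/(r-1)! .
$$
This tends to zero for $r\le2m+1$ and is $O(n^{1/10})$ for $r=2m+2$. By Lemmas A.2 and A.3,
$$
\bar u_r\to\mu_r\quad(r\le2m+1),\qquad \bar u_{2m+2}=O(n^{1/10}). \tag{A.5}
$$
It follows that $\max_j|u_j|\le(n\bar u_{2m+2})^{1/(2m+2)}=O(n^{1/3})$, so $T_n$ is expandable by Lemma A.4. For $r>2m+2$, (A.4) gives
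$$
\kappa_r(T_n)=O\big(n^{-m+1/10-(r-2m-2)/6}\big)=o(n^{-m}),
$$
and also $\kappa_r(Y_n)=O(n^{1-r/2})=o(n^{-m})$.

Lemma A.1 therefore applies. With $e_{r,n}=N^md_{r,n}/(r-1)!$, it reads
$$
N^m(F_{T_n}-F_{Y_n})=-\phi\sum_{r=1}^{2m+2}\frac{e_{r,n}}r\mathrm{He}_{r-1}+o(1). \tag{A.6}
$$
The left side is bounded, so the $e_{r,n}$ are bounded by linear independence. Pass to a further subsequence along which $e_{2m+2,n}\to e$. By the definition of $\tau_m$,
$$
\liminf_nN^m\mathcal E_n(q_n)\ge\frac{\tau_m|e|}{2m+2}. \tag{A.7}
$$

Since $e_{2m+2,n}=\rho_{2m+2}(T_n)-\rho_{2m+2}(Y_n)$, Lemma A.3 gives $\bar u_{2m+2}\to\mu_{2m+2}+e$. The matrices $(\bar u_{i+j})_{0\le i,j\le m+1}$ are positive semidefinite. By (A.5), so is the matrix obtained from $M_{m+1}$ by adding $e$ to its last diagonal entry.

In case (i) this forces $e\ne0$. In case (ii) it forces $D_{m+1}+eD_m\ge0$. Together with (A.7), these prove (i) and the lower bound in (ii).

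*Upper bound.* Fix $e>\max(-D_{m+1},0)/D_m$. Let $p$ attain the minimum defining $\tau_m$, and define $e_1,\dots,e_{2m+2}$ by
$$
\sum_{r=1}^{2m+2}\frac{e_r}r\mathrm{He}_{r-1}=\frac e{2m+2}\,p .
$$
Then $e_{2m+2}=e$. We seek scores for which
$$
\rho_r(T_n)=\rho_r(Y_n)+N^{r/2-1-m}e_r,\qquad1\le r\le2m+2 .
$$
By Lemma A.3, this is equivalent to prescribing values of $\bar u_1,\dots,\bar u_{2m+2}$, and these values converge to $\mu_1,\dots,\mu_{2m+1},\mu_{2m+2}+e$. The limiting Hankel matrix is positive definite, so Lemma A.5 supplies bounded scores $u_j$.

For these scores, Lemma A.4 and (A.4) verify the hypotheses of Lemma A.1. Thus (A.6) holds with $e_{r,n}=e_r$, and
$$
\limsup_nN^m\mathcal E_n(q_n)\le\frac{\tau_me}{2m+2}.
$$
Let $e$ decrease to $\max(-D_{m+1},0)/D_m$. ∎

**Proof of Theorem 2.2.** In both models $\hat\gamma_n$ converges almost surely to the skewness $\gamma_3$ of the likelihood score. Hence
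$$
q_n\to q=\frac{\sqrt I}6\Big(\gamma_3+\frac{K'''(0)}{I^{3/2}}\Big).
$$

(i) The likelihood score $\alpha=(f_1-f_0)/f(\cdot,\theta_0)$ is bounded, and $K(t)=-E\log(1+t\alpha)$. Therefore
$$
K(s/\sqrt I)=\frac{s^2}2-\frac{\gamma_3s^3}3+\frac{\gamma_4s^4}4+O(s^5),\qquad \frac q{\sqrt I}=-\frac{\gamma_3}6 .
$$
Substitution in (2.1) gives
$$
J'(t)=t-\gamma_3t^2+\Big(4\gamma_4-\frac{62}{27}\gamma_3^2\Big)t^3+O(t^4).
$$
In general, if $J'(t)=t+at^2+bt^3+O(t^4)$, then $\mu_3=-a$ and $\mu_4=2+2a^2-b$, so $D_2=1+a^2-b$. In the present case
$$
D_2=1-4\gamma_4+\frac{89}{27}\gamma_3^2\le-3,
$$
by Pearson's inequality $\gamma_4\ge1+\gamma_3^2$. Now apply (2.3) with $m=1$.

For the scores (2.4), the $u_j$ are bounded. The variable $T_n$ has mean $-\beta_n/\sqrt n$ and variance one. By Lemma A.3, its third cumulant is $\hat\gamma_n/\sqrt n+O(n^{-1})$.

Taylor expansion shows that the density of $Y_n$ is $\phi(y)\{1+n^{-1/2}(c_1y+c_3y^3)\}$, up to a remainder that contributes $O(n^{-1})$ to each moment. Here
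$$
c_1=\frac{\nu'(\hat\theta_n)}{b_n\nu(\hat\theta_n)}-2\beta_n',\qquad c_3=\beta_n'+\frac{\lambda_n}6=\frac{\hat\gamma_n}6 .
$$
Up to $O(n^{-1})$, its mean is thus $(c_1+3c_3)/\sqrt n=-\beta_n/\sqrt n$, and its third cumulant is $6c_3/\sqrt n=\hat\gamma_n/\sqrt n$. By (A.4) and Lemma A.2, we conclude that $d_{r,n}=O(n^{-1})$ for $r\le4$ and $d_{r,n}=o(n^{-1})$ for $r>4$. Lemmas A.1 and A.4 give the error bound $O(n^{-1})$.

(ii) At $\theta_0=0$ we have $K(t)=(t+t^{2m+1})^2/2$, $q=0$ and $\sigma=2$. Hence
$$
R(z)=z-(2m+2)4^mz^{2m+1}+O(z^{2m+2}).
$$
For $R(z)=z$, the $\mu_r$ are the moments of the standard semicircle law, whose Hankel determinants all equal one. Consequently
$$
D_1=\dots=D_m=1,\qquad D_{m+1}=1-(2m+2)4^m<0 .
$$
The limit $q$ and these determinants are continuous in $\theta_0$, so the signs persist near $0$. Apply (2.3). ∎

The remaining proofs use a standard consequence of Nevanlinna's representation. Write $\mathbb C^\pm$ for the open upper and lower half-planes.

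**(N)** Suppose $G:\mathbb C^+\to\mathbb C^-$ is analytic and equals a convergent real series $\sum_{r\ge0}v_rx^{-r-1}$ near infinity, with $v_0=1$. Then $G$ is the Cauchy transform of a probability measure with moments $v_r$. If $G$ is not rational, this measure has infinite support, so all its Hankel matrices are positive definite.

**Proof of Theorem 2.3.** Put $L=q\sigma$. As $|q|\to\infty$,
$$
L^2J(t/L)=\frac{q^2}IK\big(g_1(t)/q\big)\longrightarrow\tfrac12g_1(t)^2
$$
in every Taylor coefficient. Let $R_\infty(z)=\sum_r\rho_r^\infty z^{r-1}$ be the local inverse of $g_1g_1'$. Then $L^{2-r}\rho_r\to\rho_r^\infty$.

In (2.2), a product of $i$ free cumulants contributes $O(|L|^{r-2i})$ to $\mu_r$. Hence $L^{2-r}\mu_r\to\rho_r^\infty$ for $r\ge2$. Multiply row and column $i$ of $M_{m+1}$ by $L^{1-i}$, for each $i\ge1$. The resulting matrix converges to the block diagonal matrix with blocks $1$ and $(\rho^\infty_{i+j})_{1\le i,j\le m+1}$. By Theorem 2.1(ii), it suffices to show that the second block is positive definite.

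With $\zeta=1-t$, we have $g_1g_1'=(\zeta^2-\zeta^5)/3$. It follows that
$$
R_\infty=1-B^{-1/3},\qquad\text{where } B=1+3zB^{5/3},\quad B(0)=1 .
$$
For real $p\ge1$, the Taylor coefficients of the solution of $B=1+zB^p$ are the moments of a compactly supported probability measure on $[0,\infty)$ (Młotkowski, 2010). Thus our $B$ extends analytically to $\mathbb C^+$ and $\mathbb C^-$ and maps each into itself. The same is then true of $R_\infty$.

Moreover, $R_\infty$ is not rational, since it inverts a polynomial of degree five. Applying (N) to $R_\infty(1/x)=\sum_{r\ge0}\rho^\infty_{r+2}x^{-r-1}$ completes the proof. ∎

**Proof of Theorem 2.4.** Here $K'(s)=s/\{(\theta_0+s)(1-\theta_0-s)\}$. For $q=0$, the formula $D_2=1+a^2-b$ above gives $D_2=1-k<0$. Replacing $(\theta_0,q)$ by $(1-\theta_0,-q)$ changes $\mu_r$ to $(-1)^r\mu_r$. It therefore suffices to treat $q>0$.

Since $R$ is analytic at $0$, the series $G(x)=\sum_r\mu_rx^{-r-1}$ converges near infinity. By (A.3), $x=1/G+R(G)$. Thus $t(x)=x-1/G(x)$ is the solution of
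$$
x=t+1/J'(t)
$$
that tends to $0$ at infinity. The same equation appears for free exponential families in Bryc and Ismail (2005).

Put
$$
a=3q\theta_0,\quad b=3q(1-\theta_0),\quad c=1-\frac3k>0,\quad \zeta=1-q\sigma t,\quad \xi=\frac3k(q\sigma x-1).
$$
The equation becomes $\xi=W(\zeta)$, where
$$
W(\zeta)=c\zeta+\frac{(a+1)(b-1)}{\zeta^2}-\frac{ab\,\zeta}{\zeta^3-1}.
$$
Its relevant solution $\zeta(\xi)$ tends to the simple pole $1$ as $\xi\to\infty$. For $|\zeta|>1$,
$$
W(\zeta)=c\zeta+(b-a-1)\zeta^{-2}-ab(\zeta^{-5}+\zeta^{-8}+\cdots). \tag{A.8}
$$
Finally, the inequality $\theta_0(1-\theta_0)\ge v_k$ is equivalent to $(b-a)^2\le5cab$.

*Part (ii).* For real $\zeta>1$, (A.8) gives
$$
W'(\zeta)>c-2(b-a)\zeta^{-3}+5ab\,\zeta^{-6}\ge c-\frac{(b-a)^2}{5ab}\ge0 .
$$
So $W$ maps $(1,\infty)$ onto $\mathbb R$ and has a real-analytic inverse $\tilde\zeta$. This inverse tends to $1$ at $-\infty$ and to $\infty$ at $+\infty$.

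Suppose every $M_m$ were positive semidefinite. By Hamburger's theorem, $G$ would be the Cauchy transform of a probability measure. That measure would have compact support, because the $\mu_r$ grow at most geometrically. Its Cauchy transform has no zeros outside the convex hull of the support. Hence $\zeta(\xi)$ would extend analytically to the complement of a compact real interval.

Since $W$ is injective near $1$, we have $\zeta(\xi)=\tilde\zeta(\xi)$ for large negative $\xi$. Continuing this identity just above the real axis gives it for large positive $\xi$ as well. This is impossible, since there $\zeta(\xi)\to1$ and $\tilde\zeta(\xi)\to\infty$.

Thus for each real $q$, some $M_{m+1}$ is not positive semidefinite. The sets of $q$ with this property are open and increase with $m$, so one $m$ works on all of $[-Q,Q]$. Every sequence in $[-Q,Q]$ has a convergent subsequence, and Theorem 2.1(i) gives the assertion.

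*Part (i).* Since $v_k<1/4$, we may assume by symmetry that $\theta_0<1/2$. Put
$$
r=(5ab/c)^{1/6},\qquad \eta=(b-a)/r^3 .
$$
The number $\eta$ does not depend on $q$, and the hypothesis says that $\eta>c$. We examine $W$ on the boundary of the sector
$$
\Sigma=\{0<|\zeta|<r,\ 0<\arg\zeta<\pi/3\}
$$
as $q\to\infty$.

By (A.8), uniformly for $0<\varphi\le\pi/3$,
$$
\frac{\operatorname{Im}W(re^{i\varphi})}{r\sin\varphi}\longrightarrow c-\eta y+\frac c5(y^4-3y^2+1),\qquad y=2\cos\varphi .
$$
The limit is convex in $y$ on $[1,2]$. Its endpoint values are $4c/5-\eta$ and $2c-2\eta$, both negative. Fix $q$ so large that $r>1$, $b>1$ and $\operatorname{Im}W<0$ on this arc.

On the ray $\arg\zeta=\pi/3$, we have $W(\zeta)=\zeta h(-|\zeta|^3)$, where
$$
h(w)=c+\frac{(a+1)(b-1)}w+\frac{ab}{1-w}.
$$
The function $h$ has at most two zeros. One lies in $(1,\infty)$. Another lies in $(-\infty,-r^3)$, because $h(-r^3)<0$ by the estimate on the arc, while $h(-\infty)=c>0$. Hence $h<0$ on $[-r^3,0)$, and $\operatorname{Im}W<0$ on this side of $\Sigma$.

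On the remaining side, $W$ is real except at its poles. Also $\operatorname{Im}W<0$ in $\Sigma$ near $0$, since the coefficient of $\zeta^{-2}$ is positive.

Let $\Omega$ be the component of $\{\operatorname{Im}W>0\}$ that contains $1+i\varepsilon$ for small $\varepsilon>0$. We have shown that $\Omega\subset\Sigma$, and that the only pole in its closure is the simple pole $1$. The map $W:\Omega\to\mathbb C^+$ is proper and takes each sufficiently large value exactly once. It is therefore biholomorphic.

Consequently $\zeta(\xi)$ extends to an analytic map of $\mathbb C^+$ into $\mathbb C^+$. Then $t(x)$, and hence $G(x)=1/(x-t(x))$, maps $\mathbb C^+$ into $\mathbb C^-$. The function $G$ is not rational, because $W(\zeta(\xi))=\xi$ and $W$ has degree six. By (N), every $D_m$ is positive, and Theorem 2.1 completes the proof. ∎
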